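# Generic Constraint Qualifications and Sharp Bounds on Degeneracy for Finite-Dimensional Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

A set-valued constraint on $R^{l+j}$ with values in $R^n$ is perturbed by affine maps of the first $l$ variables. Consider the perturbations for which constraint nondegeneracy, defined by proximal normals, fails with defect at least $r$ at some feasible point. For arbitrary data and $j\ge1$, we prove that they have zero Hausdorff measure in dimension $n(l+1)-r+j/2$. For cone-convex data and $j\ge2$, one can replace $j$ by $j-1$. Both exponents are optimal. We also obtain sharp bounds for the K-T multipliers of problems with finitely many objectives and constraints, uniform over all weights and all linear perturbations of the objective in the perturbed variables. Finally, the Larman–Rogers theorem on boundary segments parallel to a hyperplane is extended to subspaces of codimension two.

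*Key Words:* set-valued maps; constraint nondegeneracy; K-T multipliers; Hausdorff measure; faces of convex sets.

## 1. INTRODUCTION

Multiplier rules rest on constraint qualifications, so it matters how often these hold. Jahn and Rauh [1] introduced the contingent epiderivative. Huang [2] compared four Slater type qualifications for set-valued constraints and derived Kuhn–Tucker (K-T) conditions in terms of this derivative. The weakest of the four, $(Q_3)$, excludes abnormal multipliers but does not make multipliers unique. Uniqueness for every linear objective requires constraint nondegeneracy (see Robinson [3]), the counterpart of linear independence of the active gradients. Spingarn and Rockafellar [4] obtained its genericity for sufficiently smooth programs from Sard's theorem. Drusvyatskiy, Ioffe, and Lewis [5] studied generic semialgebraic problems. Pataki and Tunçel [6] studied nondegeneracy at the optimal solutions of generic conic linear programs.

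A qualification that is to serve all objectives must hold at every feasible point. For general convex sets, this leads by polarity to the directions of faces. Ewald, Larman, and Rogers [7] and Zalgaller [8] estimated these directions, which corresponds to perturbing the coefficients of all variables. If some coefficients are fixed, one meets faces parallel to a fixed subspace. Larman and Rogers [9] treated segments parallel to a hyperplane. Pavlica and Zajíček [10] obtained results for other subspaces and connected the subject with tangent planes of differences of convex functions; see also [11, 12].

We determine the size of the exceptional set when an $R^n$-valued constraint on $R^{l+j}$ is perturbed by affine maps of the first $l$ variables. Nondegeneracy holds at all feasible points, for almost every perturbation, if $j\le2$, or if $j\le3$ and the constraint is cone-convex. In general it can fail on an open set of perturbations for every larger $j$. No smoothness, definability, or interior point of the constraint cone is assumed. For nonconvex constraints, nondegeneracy refers to proximal normals.

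All upper bounds come from one Sard type theorem, Theorem 3.1. Its case $m=0$ is essentially the estimate of [7, 8]. The main contribution is that, for $m\ge1$, the Hausdorff measure *vanishes* at the critical exponent in all dimensions. Finiteness of this measure would not decide the cases $j=2$ and $j=3$ above. To our recollection, the codimension two question goes back to [9], and [10] contains its case in $R^4$ and examples in higher codimension. We could not recheck these details, and we claim no priority for those cases or for bounds on Hausdorff dimension alone.

Section 2 contains the definitions, and Section 3 proves the Sard type theorem. Sections 4, 5, and 6 apply it to constraint qualifications, K-T multipliers, and faces of convex sets. Section 7 shows that the exponents are optimal.

## 2. NOTATIONS AND PRELIMINARIES

Let $l\ge0$ and $n\ge r\ge1$ be integers. We denote by $\mathrm{Aff}(l,n)$ the space of affine maps $a(s)=As+b$ from $R^l$ to $R^n$, identified with $R^{n(l+1)}$, and put
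$$N_r=n(l+1)-r.$$
The symbols $|\cdot|$, $\operatorname{vol}$, and $\mathcal H^\sigma$ denote the Euclidean norm, Lebesgue measure, and Hausdorff measure. The content $\mathcal H^\sigma_\infty(S)$ is the infimum of $\sum(\operatorname{diam}S_i)^\sigma$ over all countable covers of $S$. For $\sigma>0$ it vanishes exactly when $\mathcal H^\sigma(S)$ does. The space $R^0$ is a point of volume one.

DEFINITION 2.1. A set is *$(N,0)$-thin* if it has $\sigma$-finite $\mathcal H^N$ measure. For $m\ge1$, it is *$(N,m)$-thin* if its $\mathcal H^{N+m/2}$ measure is zero.

Thinness is preserved by subsets, countable unions, locally Lipschitz images, and an increase of $m$. An $(N_r,m)$-thin subset of $\mathrm{Aff}(l,n)$ is Lebesgue null if $m\le2r$.

Let $D$ be a nonempty subset of a real normed space $X$, and let $\pi:X\to R^l$ be linear. Let $Y=R^k$, $k\ge1$, and $U=R^n$ be ordered by convex cones $Y_+$, $U_+$ containing $0$, with dual cones $Y_+^*$, $U_+^*$. Let $F:D\to2^Y$ and $J:D\to2^U$ have nonempty values. The map $J$ stands for the pair of constraint maps $(G,H)$ of [2], and $U_+=\{0\}$ is allowed. We call $J$ *$U_+$-convex* if
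$$\operatorname{epi}J=\{(x,u)\mid x\in D,\ u\in J(x)+U_+\}$$
is convex, and similarly for $F$.

For $a\in\mathrm{Aff}(l,n)$ and a linear map $B:R^l\to Y$, consider the problem
$$(\mathrm P_{a,B})\qquad \min\ F(x)+B\pi x\qquad\text{s.t. } x\in D,\quad a(\pi x)\in J(x)+U_+ .$$
For this constraint, the weakest qualification of [2] reads as follows.

$(Q_3)$ For each $u^*\in U_+^*\setminus\{0\}$ there are $x\in D$ and $u\in J(x)$ with $\langle u-a(\pi x),u^*\rangle<0$.

DEFINITION 2.2. Let $X=R^l\times R^j$ and $\pi(s,y)=s$. For $c\in\operatorname{epi}J$, let $N(c)$ be the convex cone of *inner proximal normals*, that is, of vectors $c^*$ for which there is $M\ge0$ with
$$\langle c'-c,c^*\rangle\ge-M|c'-c|^2,\qquad\forall c'\in\operatorname{epi}J.$$
The *defect* at a feasible point $x$ is the dimension of
$$\Delta(a,x)=\{u^*\in R^n\mid(-A^Tu^*,0,u^*)\in\operatorname{span}N(x,a(\pi x))\}.$$
*Constraint nondegeneracy* is the following condition.

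$(Q_4)$ The defect is zero at every feasible point.

If $J$ is $U_+$-convex, one can take $M=0$, and $N(c)$ is the dual of the contingent cone to $\operatorname{epi}J$ at $c$. For any $J$, a vector $u^*$ violating $(Q_3)$ belongs to $\Delta(a,x)$ at each feasible $x$. Thus $(Q_4)\Rightarrow(Q_3)$ for feasible constraints.

The next lemma identifies the defect with the largest dimension of a multiplier set for a linear objective.

LEMMA 2.1. *The defect at $x$ is the maximum, over $(s^*,y^*)\in R^l\times R^j$, of the dimension of the convex set*
$$\{u^*\mid(s^*-A^Tu^*,y^*,u^*)\in N(x,a(\pi x))\}.\tag{2.1}$$

*Proof.* Differences of elements of (2.1) lie in $\Delta(a,x)$. Conversely, write a relative interior point of $N(x,a(\pi x))$ as $(s^*-A^Tu_0^*,y^*,u_0^*)$. Then (2.1) contains a neighborhood of $u_0^*$ in $u_0^*+\Delta(a,x)$. ∎

DEFINITION 2.3. A pair $(x_0,y_0)$ is *feasible* if $x_0$ is feasible and $y_0\in F(x_0)$. It is a *weak minimizer* if, in addition, no feasible pair $(x,y)$ satisfies $y-y_0+B\pi(x-x_0)\in-\operatorname{int}Y_+$.

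For a feasible pair and a *weight* $y^*\in Y_+^*\setminus\{0\}$, the *K-T multiplier set* $\Lambda=\Lambda(a,B,x_0,y_0,y^*)$ consists of all $u^*\in U_+^*$ such that
$$\langle y-y_0+B\pi(x-x_0),y^*\rangle+\langle u-a(\pi x),u^*\rangle\ge0\tag{2.2}$$
for all $x\in D$, $y\in F(x)$, and $u\in J(x)$.

*Remark 2.1.* Let $a=0$ and $B=0$. For cone-convex data with a contingent epiderivative, $\Lambda$ is the set of constraint multipliers in [2, Theorems 4.1 and 4.2]. Indeed, (2.2) forces complementary slackness, and a linear functional is minimized at a point of a convex set exactly when it is nonnegative on the contingent cone there.

LEMMA 2.2 (John; see [13]). *For every compact convex set $K\subset R^d$ with interior points, there are a point $c$ and an ellipsoid $E$ centered at $0$ such that $c+E\subset K\subset c+dE$. If $K=-K$, one can take $c=0$.*

## 3. CONTACT MAPS OF CONVEX FUNCTIONS

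In this section $r\ge1$ is fixed. We write $z=(\alpha,\xi)$, where $\alpha\in R^\nu$ is a parameter and $\xi=(x,y)\in R^l\times R^m$. Subdifferentials are taken with respect to $\xi$.

DEFINITION 3.1. (a) A *family of type $(\nu,l,m)$* is a tuple $g=(g_0,\dots,g_r)$ of locally Lipschitz functions on $\Omega=\Omega_1\times\Omega_2$ that are convex in $\xi$. Here $\Omega_1\subset R^\nu$ and $\Omega_2\subset R^{l+m}$ are open and convex.

(b) Suppose that $(p_i,v)\in\partial g_i(z)$ for $i=0,\dots,r$, with the same $v\in R^m$. The map $a\in\mathrm{Aff}(l,r)$ with components
$$a_i(x')=g_i(z)-g_0(z)+\langle p_i-p_0,x'-x\rangle,\qquad i=1,\dots,r,$$
is called a *contact map* at $z$. For $Z\subset\Omega$, let $\Sigma(g,Z)$ be the set of pairs $(\alpha,a)$ such that $a$ is a contact map at some $(\alpha,\xi)\in Z$. Put $\Sigma(g)=\Sigma(g,\Omega)$.

(c) A family is *regular* if, whenever the points involved are in $\Omega$,
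$$g_i(\alpha,x,y+w)+g_i(\alpha,x,y-w)-2g_i(\alpha,x,y)\le|w|^2 .$$

In a regular family each $g_i$ is differentiable in $y$, and
$$0\le g_i(\alpha,x,y+w)-g_i(z)-\langle\nabla_yg_i(z),w\rangle\le|w|^2.\tag{3.1}$$
Every subgradient has $y$-component $\nabla_yg_i(z)$. This gradient is continuous in $z$, because $\partial g_i$ is locally bounded and has a closed graph. Contact maps occur only at zeros of the continuous function
$$\Gamma_g(z)=\max_i|\nabla_yg_i(z)-\nabla_yg_0(z)|.$$

We shall prove that $\Sigma(g)$ is $(\nu+rl,m)$-thin. Put
$$d=l+m,\qquad\sigma=\nu+rl+m/2 .$$
If $d=0$, then $\Sigma(g)$ is a locally Lipschitz graph over $\Omega_1$, and the assertion holds. Assume $d\ge1$.

The first step is a partial version of Hiriart-Urruty's regularization of a difference of convex functions [14].

LEMMA 3.1. *For a given type, it suffices to prove thinness of $\Sigma(g,Z)$ when $g$ is regular and Lipschitz on all of $R^{\nu+d}$ and $Z$ is a compact subset of $\{\Gamma_g=0\}$.*

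*Proof.* Cover $\Omega$ by countably many products $O_1\times O_2\subset\Omega$ of closed balls. Fix one, and let $M$ be a Lipschitz constant for the $g_i$ on a neighborhood of it. Let $\bar\alpha$ be the point of $O_1$ nearest to $\alpha$. Define
$$\bar g_i(\alpha,\xi)=\min_{\xi'\in O_2}\{g_i(\bar\alpha,\xi')+M|\xi-\xi'|\},$$
$$\hat g_i(\alpha,x,y)=\min_{y'}\{\bar g_i(\alpha,x,y')+\tfrac12|y-y'|^2\}.$$
Both are Lipschitz families on the whole space, and $\hat g$ is regular.

On $O_1\times O_2$ we have $\bar g_i=g_i$ and $\partial g_i\subset\partial\bar g_i$. If $(p_i,v)\in\partial\bar g_i(\alpha,x,y)$, then $(p_i,v)\in\partial\hat g_i(\alpha,x,y+v)$ and
$$\hat g_i(\alpha,x,y+v)=\bar g_i(\alpha,x,y)+|v|^2/2.$$
Hence $\Sigma(g,O_1\times O_2)\subset\Sigma(\hat g)$. Finally, $\{\Gamma_{\hat g}=0\}$ is a countable union of compact sets. ∎

Fix such $g$ and $Z$, and let $0<\delta\le1$. The constants $C,c>0$, and those implied by $\asymp$, depend only on $g$, $Z$, and the dimensions. Put
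$$\varphi(\alpha,\xi)=\sum_{i=0}^rg_i(\alpha,\xi)+|\xi|^2 .$$
Choose $M\ge1$ so that $\varphi$ and all $g_i$ are $M$-Lipschitz in $\alpha$. The conjugate $\varphi^*(\alpha,P)$ with respect to $\xi$ is finite and also $M$-Lipschitz in $\alpha$. Define
$$\epsilon_z(P)=\varphi(z)+\varphi^*(\alpha,P)-\langle P,\xi\rangle,\qquad\partial_t(z)=\{P\in R^d\mid\epsilon_z(P)\le t\}.$$
The function $\epsilon_z(P)$ is jointly continuous, nonnegative, and convex in $P$. It vanishes exactly when $P\in\partial\varphi(z)$. The approximate subdifferentials $\partial_t(z)$ are compact and convex, and they are uniformly bounded for bounded $z$ and $t$.

Let $P_0\in\partial\varphi(z)$. Convexity gives
$$\partial_{\lambda t}(z)-P_0\subset\lambda(\partial_t(z)-P_0),\qquad\lambda\ge1.\tag{3.2}$$
From (3.1) and the strong convexity of $\varphi$ we get
$$\frac{|(P-P_0)_y|^2}{4(r+2)}\le\epsilon_z(P)\le\frac{|P-P_0|^2}{4}.\tag{3.3}$$

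To each $z$ we attach a norm on $R^\nu\times R^d$, its balls, and a weight:
$$\|(\beta,h)\|_z=\frac1\delta\Big(M|\beta|+\max_{P,P'\in\partial_\delta(z)}\langle P-P',h\rangle\Big),$$
$$B_z(\theta)=\{z'\mid\|z'-z\|_z\le\theta\},\qquad\mu(z)=\delta^\nu\operatorname{vol}\partial_\delta(z).$$
The product of the volumes of a centered ellipsoid and its polar depends only on $d$. Thus Lemma 2.2 gives
$$\operatorname{vol}B_z(1)\asymp\delta^{\nu+d}/\operatorname{vol}\partial_\delta(z).\tag{3.4}$$
The following lemma shows that these norms vary slowly in the sense of [15, Section 1.4].

LEMMA 3.2. *Let $z'=z+(\beta,h)$ and $\theta=\|(\beta,h)\|_z\le1/4$. For $P_0\in\partial\varphi(z)$ and $P\in R^d$,*
$$0\le\varphi(\alpha,\xi+h)-\varphi(z)-\langle P_0,h\rangle\le\delta\|(0,h)\|_z,\tag{3.5}$$
$$|\epsilon_{z'}(P)-\epsilon_z(P)|\le2\theta(\delta+\epsilon_z(P)).\tag{3.6}$$
*Consequently,*
$$\partial_\delta(z)\subset\partial_{2\delta}(z'),\quad\partial_\delta(z')\subset\partial_{3\delta}(z),\quad\tfrac12\|\cdot\|_z\le\|\cdot\|_{z'}\le3\|\cdot\|_z.\tag{3.7}$$

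*Proof.* Put $\theta'=\|(0,h)\|_z$. By convexity, $P_0+\delta(P-P_0)/(\delta+\epsilon_z(P))$ belongs to $\partial_\delta(z)$. Hence
$$|\langle P-P_0,h\rangle|\le\theta'(\delta+\epsilon_z(P)).$$
The middle term $\rho$ of (3.5) equals $\sup_P\{\langle P-P_0,h\rangle-\epsilon_z(P)\}$, so $0\le\rho\le\theta'\delta$. Moreover,
$$\epsilon_{(\alpha,\xi+h)}(P)-\epsilon_z(P)=\rho-\langle P-P_0,h\rangle .$$
Replacing $\alpha$ by $\alpha+\beta$ changes $\epsilon$ by at most $2M|\beta|=2(\theta-\theta')\delta$. This proves (3.6). The inclusions in (3.7) follow from (3.6), and the comparison of norms then follows from (3.2). ∎

LEMMA 3.3. *Let $z=(\alpha,\xi)$ and $z'=(\alpha',\xi')$. If $M|\alpha-\alpha'|\le t$ and $\partial_t(z)\cap\partial_t(z')\ne\emptyset$, then $|\Gamma_g(z)-\Gamma_g(z')|\le14\sqrt t$.*

*Proof.* Let $P$ lie in the intersection, and put $\bar\xi=(\xi+\xi')/2$. Then $\epsilon_{(\alpha,\xi')}(P)\le3t$, and so
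$$\varphi(\alpha,\xi)+\varphi(\alpha,\xi')-2\varphi(\alpha,\bar\xi)\le4t .$$
The same inequality holds for each $g_i$, since $\varphi-g_i$ is convex in $\xi$.

Put $V=\nabla_yg_i(z)-\nabla_yg_i(z')$. By convexity, (3.1), and the Lipschitz bound in $\alpha$,
$$\begin{aligned}2g_i(\alpha,\bar\xi)&\le g_i(\alpha,\xi+(0,w))+g_i(\alpha,\xi'-(0,w))\\&\le g_i(\alpha,\xi)+g_i(\alpha,\xi')+\langle V,w\rangle+2|w|^2+2t.\end{aligned}$$
Taking $w=-V/4$ gives $|V|^2\le48t$. Thus each of the $r+1$ gradients changes by at most $7\sqrt t$. ∎

For a compact set $\Theta\subset R^{\nu+d}$, put
$$\partial_t[\Theta]=\{(\alpha,P)\mid P\in\partial_t(\alpha,\xi)\text{ for some }(\alpha,\xi)\in\Theta\}.$$
The next inequality takes the place of the cap covering theorem of [7].

LEMMA 3.4. *For $t>0$,*
$$\int_\Theta(\operatorname{vol}\partial_t(z))^2\,dz\le Ct^d\operatorname{vol}\partial_t[\Theta].$$

*Proof.* Fix $\alpha$. The set $S(P)=\{\xi\mid P\in\partial_t(\alpha,\xi)\}$ is compact and has interior points. Given $z=(\alpha,\xi)$, choose $\bar P+E\subset\partial_t(z)\subset\bar P+dE$ by Lemma 2.2.

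Let $P\in\bar P+E/2$ and $\xi'\in S(P)$. For every $P'\in P+E/2\subset\partial_t(z)$,
$$\langle P'-P,\xi'-\xi\rangle=\epsilon_z(P')+\epsilon_{(\alpha,\xi')}(P)-\epsilon_z(P)-\epsilon_{(\alpha,\xi')}(P')\le2t .$$
Thus $S(P)\subset\xi+4tE^\circ$, and $\operatorname{vol}S(P)\le Ct^d/\operatorname{vol}\partial_t(z)$. Since $\operatorname{vol}(E/2)\asymp\operatorname{vol}\partial_t(z)$, we obtain
$$(\operatorname{vol}\partial_t(z))^2\le Ct^d\int_{\partial_t(z)}\frac{dP}{\operatorname{vol}S(P)} .$$

Integrate over $\xi$ in the section $\Theta_\alpha$ and interchange the integrals. The new integrand is $\operatorname{vol}(S(P)\cap\Theta_\alpha)/\operatorname{vol}S(P)$. It is at most one and vanishes unless $(\alpha,P)\in\partial_t[\Theta]$. Integration over $\alpha$ finishes the proof. ∎

Let $Q_t$ be the product of the closed balls of radius $t$ about $0$ in $R^\nu$, $R^l$, and $R^m$. Let $\mathcal N$ be the class of regular families on $\operatorname{int}Q_2$ whose members are bounded by $1$ and are $1$-Lipschitz in $\alpha$ and in $\xi$. This class is compact under uniform convergence. The sets $\Sigma(f,Q_1)$, $f\in\mathcal N$, are uniformly bounded.

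LEMMA 3.5. *There is $\theta_0\in(0,1/8]$, independent of $\delta$, such that each $z\in Z$ admits a family $g^z\in\mathcal N$ and an affine map $\Phi_z$ with the following properties.*

(a) $\Sigma(g,B_z(\theta_0))\subset\Phi_z(\Sigma(g^z,Q_1))$.

(b) $\sup\Gamma_{g^z}\le\delta^{-1/2}\sup_{B_z(1/8)}\Gamma_g$.

(c) *The image under $\Phi_z$ of a set of diameter at most $\rho$ can be covered by at most $C\mu(z)\delta^{-\sigma}$ sets of diameter at most $C\delta\rho$.*

*Proof.* Write increments as $(\beta,h,w)\in R^\nu\times R^l\times R^m$. By (3.3) and the boundedness of $\partial_\delta(z)$,
$$\frac{4|(h,w)|}{\sqrt\delta}\le\|(0,h,w)\|_z\le\frac{C|(h,w)|}{\delta},\qquad\|(0,0,w)\|_z\le\frac{C|w|}{\sqrt\delta}.$$
Therefore
$$\|(\beta,h,w)\|_z\asymp|\beta|/\delta+\|(0,h,0)\|_z+|w|/\sqrt\delta .$$
By Lemma 2.2 there is an invertible $l\times l$ matrix $L$ with $\|(0,Lh,0)\|_z\asymp|h|$. Its singular values lie between $c\delta$ and $C\sqrt\delta$. If $l=0$, put $\det L=1$. By (3.4),
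$$\mu(z)\asymp\delta^{\nu+m/2}\,\frac{\delta^l}{|\det L|},\qquad\frac{\delta^l}{|\det L|}\le C.\tag{3.8}$$

Put $\Psi(\beta,h,w)=\kappa(\delta\beta,Lh,\sqrt\delta\,w)$. We can choose constants $0<\kappa\le1/M$ and then $\theta_0$ so that
$$z+\Psi Q_3\subset B_z(1/8),\qquad B_z(\theta_0)\subset z+\Psi Q_1 .$$
Since $\Gamma_g(z)=0$, there are subgradients $(p_i,v)\in\partial g_i(z)$ with a common $v$. Let $a^z$ be their contact map, and define
$$g_i^z(\beta,h,w)=\delta^{-1}\big[g_i(z+\Psi(\beta,h,w))-g_i(z)-\kappa\langle p_i,Lh\rangle-\kappa\sqrt\delta\langle v,w\rangle\big].$$

Apply (3.5) with $P_0=\sum_i(p_i,v)+2\xi$. The remainder of $\varphi$ dominates that of each $g_i$. Together with the Lipschitz bound in $\alpha$, this gives $|g_i^z|\le1/8$ on $Q_3$. By convexity, $g_i^z$ is then $1$-Lipschitz in $(h,w)$ on $Q_2$. The Lipschitz bound in $\beta$, regularity, and (b) follow from $\kappa\le1/M\le1$.

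Assertion (a) holds with $\Phi_z(\beta,\tilde a)=(\alpha+\kappa\delta\beta,a)$, where
$$a(x')=a^z(x')+\delta\,\tilde a\big((\kappa L)^{-1}(x'-x)\big).$$

To prove (c), use the coordinates $(\alpha,A,a(x))$ in the target. They are uniformly equivalent to the standard ones because $x$ is bounded. In these coordinates, the linear part of $\Phi_z$ multiplies $\beta$ by $\kappa\delta$ and $\tilde a(0)$ by $\delta$. It multiplies each of the $r$ rows of the matrix of $\tilde a$ by $\delta(\kappa L)^{-1}$.

The singular values of $L$ are bounded above. Hence the image in (c) is covered by at most $C|\det L|^{-r}$ cubes of side $\delta\rho$. By (3.8),
$$|\det L|^{-r}\delta^\sigma=\delta^{\nu+m/2}(\delta^l/|\det L|)^r\le C\mu(z).\qquad∎$$

LEMMA 3.6. *There are finite sets $Z_\delta\subset Z$ such that the balls $B_z(\theta_0)$, $z\in Z_\delta$, cover $Z$ and*
$$\sum_{z\in Z_\delta}\mu(z)\le C.\tag{3.9}$$
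*For fixed $\eta\in(0,1]$, let $Z_{\delta,\eta}$ consist of those $z\in Z_\delta$ with $\sup_{B_z(1/8)}\Gamma_g>\eta\sqrt\delta$. Then*
$$\lim_{\delta\to0}\sum_{z\in Z_{\delta,\eta}}\mu(z)=0.\tag{3.10}$$

*Proof.* Put $\theta_1=\theta_0/7$. Choose a maximal set $Z_\delta\subset Z$ for which the balls $B_z(\theta_1)$ are disjoint. It is finite, since each ball contains a Euclidean ball of radius $c\delta$ about its center.

For $z'\in Z$ there are $z\in Z_\delta$ and $\zeta\in B_z(\theta_1)\cap B_{z'}(\theta_1)$. By (3.7), $\|\cdot\|_z\le2\|\cdot\|_\zeta\le6\|\cdot\|_{z'}$. Hence $z'\in B_z(\theta_0)$, which proves the covering property.

The balls $B_z(1/4)$, $z\in Z_\delta$, have bounded overlap. Indeed, if $\zeta\in B_z(1/4)$, then the $\|\cdot\|_\zeta$-ball of radius $\theta_1/2$ about $z$ lies in $B_z(\theta_1)\cap B_\zeta(1)$. Comparing volumes shows that there are at most $(2/\theta_1)^{\nu+d}$ such $z$.

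For $0\le t\le1$ put
$$K_t=\{(\alpha,P)\mid\text{there is }(\alpha',\xi)\in Z\text{ with }|\alpha-\alpha'|\le t,\ P\in\partial_{3t}(\alpha',\xi)\}.$$
These compact sets decrease to $K_0$ as $t\downarrow0$. Hence $\operatorname{vol}(K_\delta\setminus K_0)\to0$.

Let $I\subset Z_\delta$ and $0<\gamma\le1/12$. For each $z\in I$ choose $\hat z\in B_z(1/8)$, and put
$$\Theta_z=\{\zeta\mid\|\zeta-\hat z\|_z\le\gamma\}\subset B_z(1/4),\qquad\Theta=\bigcup_{z\in I}\Theta_z .$$
By (3.2) and (3.7), $\operatorname{vol}\partial_{\gamma\delta}(\zeta)\ge(\gamma/2)^d\operatorname{vol}\partial_\delta(z)$ for $\zeta\in\Theta_z$. With (3.4), this gives
$$\int_{\Theta_z}(\operatorname{vol}\partial_{\gamma\delta}(\zeta))^2d\zeta\ge c\,\gamma^{\nu+3d}\delta^d\mu(z).$$
Bounded overlap, Lemma 3.4, and (3.7) now yield
$$\sum_{z\in I}\mu(z)\le C\gamma^{-\nu-2d}\operatorname{vol}\partial_{\gamma\delta}[\Theta],\qquad\partial_{\gamma\delta}[\Theta]\subset K_\delta.\tag{3.11}$$
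The choice $I=Z_\delta$, $\hat z=z$, $\gamma=1/12$ proves (3.9).

For (3.10), take $I=Z_{\delta,\eta}$ and $\gamma=(\eta/50)^2$, and choose $\hat z$ with $\Gamma_g(\hat z)>\eta\sqrt\delta$. We claim that $\partial_{\gamma\delta}[\Theta]$ does not meet $K_0$.

Suppose that it does. Then some $\zeta\in\Theta_z$ has the same parameter as a point $z'\in Z$, and $\partial_{\gamma\delta}(\zeta)$ meets $\partial\varphi(z')$. Lemma 3.3 gives $\Gamma_g(\zeta)\le14\sqrt{\gamma\delta}$. Also $\|\zeta-\hat z\|_{\hat z}\le3\gamma$, so (3.6) gives $\partial\varphi(\hat z)\subset\partial_{6\gamma\delta}(\zeta)$. The parameters of $\zeta$ and $\hat z$ differ by at most $\gamma\delta/M$. By Lemma 3.3 again,
$$\Gamma_g(\hat z)\le14(1+\sqrt6)\sqrt{\gamma\delta}<\eta\sqrt\delta,$$
a contradiction.

Thus the volume in (3.11) is at most $\operatorname{vol}(K_\delta\setminus K_0)$, which tends to zero. ∎

THEOREM 3.1. *For every family $g$ of type $(\nu,l,m)$, the set $\Sigma(g)$ is $(\nu+rl,m)$-thin.*

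*Proof.* Take $g$ and $Z$ as in Lemma 3.1.

Let $m=0$. By Lemma 3.5(a), (c) and (3.9), $\Sigma(g,Z)$ has a cover by sets $S_i$ of diameter at most $C\delta$ with $\sum(\operatorname{diam}S_i)^\sigma\le C$. Letting $\delta\to0$ gives $\mathcal H^\sigma(\Sigma(g,Z))<\infty$.

Now fix $m\ge1$. We use induction on $l$, for all $\nu$ at once. If $l\ge1$, assume the theorem for all types $(\nu',l-1,m)$. If $l=0$, no assumption is needed.

*Step 1. If $f\in\mathcal N$ and all differences $f_i-f_0$ are independent of $y$, then $\mathcal H^\sigma(\Sigma(f))=0$.*

Let $a$ be a contact map at $z=(\alpha,x,y)$, given by subgradients $(p_i,v)$. Put $\psi=\sum_if_i$. There are two cases.

Suppose first that $\partial\psi(z)$ is a singleton. Then every $f_i$ is differentiable in $\xi$ at $z$. Hence $(f_i-f_0)(\alpha,\cdot)$, a function of $x$ alone, is differentiable at $x$ with gradient $p_i-p_0$.

Consider the family $f_i^0(\alpha,x)=f_i(\alpha,x,0)$, of type $(\nu,l,0)$, and take $p\in\partial f_0^0(\alpha,x)$. Comparing directional derivatives gives $p+p_i-p_0\in\partial f_i^0(\alpha,x)$. Thus $(\alpha,a)\in\Sigma(f^0)$. By the case $m=0$, this set is $\mathcal H^\sigma$-null.

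Suppose next that $\partial\psi(z)$ is not a singleton. By regularity, $l\ge1$ and one of the $x$-coordinates, say the first, is not constant on $\partial\psi(z)$. We can therefore choose $(p,w)\in\partial\psi(z)$ so that the first coordinate $q$ of $p_0+p$ is rational.

Write $x=(t,\hat x)$. Choose a compact interval $I\ni t$ and an open ball $O\ni\hat x$, both with rational data, such that $I\times\operatorname{cl}O$ lies in the open ball of radius two. For $\beta=(\beta_1,\dots,\beta_r)\in R^r$, with $\beta_0=0$, and $\hat x'\in O$, define
$$\hat f_i((\alpha',\beta),\hat x',y')=\min_{t'\in I}\{(f_i+\psi)(\alpha',t',\hat x',y')-(q+\beta_i)t'\}.$$
This is a family of type $(\nu+r,l-1,m)$. Only countably many such families arise.

Now let $\beta_i$ be the first coordinate of $p_i-p_0$. The subgradient $(p_i+p,v+w)$ of $f_i+\psi$ at $z$ has first coordinate $q+\beta_i$. Hence, at $((\alpha,\beta),\hat x,y)$, each minimum is attained at $t$, and deleting that first coordinate gives a subgradient of $\hat f_i$. These subgradients have the common $y$-component $v+w$. Their contact map $\hat a$ satisfies
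$$a_i(t',\hat x')=\beta_it'+\hat a_i(\hat x').$$
Up to the order of coordinates, $(\alpha,a)$ is therefore the point $((\alpha,\beta),\hat a)$ of $\Sigma(\hat f)$. Since $(\nu+r)+r(l-1)+m/2=\sigma$, this set is $\mathcal H^\sigma$-null by the induction hypothesis. Step 1 follows.

*Step 2. The quantity*
$$\omega(\eta)=\sup\{\mathcal H^\sigma_\infty(\Sigma(f,Q_1))\mid f\in\mathcal N,\ \Gamma_f\le\eta\}$$
*tends to zero as $\eta\to0$.*

Otherwise there are $\varepsilon>0$ and $f^{(i)}\in\mathcal N$ with $\sup\Gamma_{f^{(i)}}\to0$ and $\mathcal H^\sigma_\infty(\Sigma(f^{(i)},Q_1))>\varepsilon$. We may assume that $f^{(i)}\to f\in\mathcal N$ uniformly. Step 1 applies to $f$, so $\Sigma(f,Q_1)$ lies in an open set $O$ with $\mathcal H^\sigma_\infty(O)<\varepsilon$.

The points of $Q_1$ and the subgradients of $f^{(i)}$ are bounded, and limits of these subgradients are subgradients of $f$ at the limit points. Thus every sequence chosen from the sets $\Sigma(f^{(i)},Q_1)$, with $i\to\infty$, has a cluster point in $\Sigma(f,Q_1)$. It follows that $\Sigma(f^{(i)},Q_1)\subset O$ for large $i$, a contradiction.

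*Step 3. Conclusion.* By Lemma 3.5 and (3.9),
$$\mathcal H^\sigma_\infty(\Sigma(g,Z))\le C\sum_{z\in Z_\delta}\mu(z)\,\mathcal H^\sigma_\infty(\Sigma(g^z,Q_1))\le C\omega(\eta)+C\sum_{z\in Z_{\delta,\eta}}\mu(z).$$
Let $\delta\to0$ and use (3.10). Then let $\eta\to0$. We obtain $\mathcal H^\sigma(\Sigma(g,Z))=0$. ∎

## 4. GENERIC CONSTRAINT QUALIFICATIONS

DEFINITION 4.1. Let $S\subset R^l\times R^k\times R^n$, $k\ge1$. A map $a\in\mathrm{Aff}(l,n)$ belongs to $E_r(S)$ if there are a point $(s_0,y_0,a(s_0))\in S$, vectors $s^*\in R^l$ and $y^*\in R^k\setminus\{0\}$, and affinely independent $u_0^*,\dots,u_r^*\in R^n$ such that
$$\langle s-s_0,s^*\rangle+\langle y-y_0,y^*\rangle+\langle u-a(s),u_i^*\rangle\ge0\tag{4.1}$$
for all $(s,y,u)\in S$ and $i=0,\dots,r$.

THEOREM 4.1. *For every set $S$, the set $E_r(S)$ is $(N_r,k-1)$-thin.*

*Proof.* Let $a\in E_r(S)$, and put $u_0=a(s_0)$. Multiply (4.1) by a positive number and make one of finitely many signed permutations of the coordinates of $y$. We may then write $y=(\hat y,t)\in R^{k-1}\times R$ and $y^*=(-v,1)$.

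Inequality (4.1) holds for every vector in the simplex spanned by the $u_i^*$. After a permutation of coordinates, write $u=(u',u'')\in R^r\times R^{n-r}$ so that the projection of this simplex on $R^r$ has interior points. We may therefore assume that
$$u_i^*=(q_i,q_i''),\qquad q_i=q_0+\rho e_i\quad(i=1,\dots,r),$$
where $q_0$ and $\rho>0$ are rational and the $e_i$ are the unit vectors.

Split $a=(a',a'')$ accordingly. Let $A'$ be the matrix of $a'$, and put $p_i=A'^Tq_i-s^*$. Choose an integer $M$ exceeding $|(s_0,y_0,u_0)|$ and all $|q_i''|$ and $|(p_i,v)|$. Let $S_M$ be the closed convex hull of the points of $S$ of norm at most $M$.

For $\alpha\in\mathrm{Aff}(l,n-r)$ and $\xi\in R^l\times R^{k-1}$, put
$$g_i(\alpha,\xi)=\min_{(s,\hat y,t,u)\in S_M}\{t+\langle u',q_i\rangle+M|u''-\alpha(s)|+M|\xi-(s,\hat y)|\}.$$
This is a family of type $((n-r)(l+1),l,k-1)$. Only countably many such families arise as $a$ varies.

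Put $\xi_0=(s_0,\hat y_0)$. Inequality (4.1) extends to $S_M$ and gives there
$$t+\langle u',q_i\rangle+M|u''-a''(s)|\ge t_0+\langle u_0',q_i\rangle+\langle(p_i,v),(s,\hat y)-\xi_0\rangle .$$
Consequently
$$g_i(a'',\xi)\ge t_0+\langle u_0',q_i\rangle+\langle(p_i,v),\xi-\xi_0\rangle,$$
with equality at $\xi_0$. Thus $(p_i,v)\in\partial g_i(a'',\xi_0)$. The corresponding contact map is
$$s\mapsto\rho u_0'+\rho A'(s-s_0)=\rho a'(s).$$
Hence $(a'',\rho a')\in\Sigma(g)$. Since $(n-r)(l+1)+rl=N_r$, the assertion follows from Theorem 3.1. ∎

THEOREM 4.2 (Nondegeneracy). *Let $X=R^l\times R^j$ and $\pi(s,y)=s$. Let $\mathcal D_r$ be the set of $a\in\mathrm{Aff}(l,n)$ for which the defect is at least $r$ at some feasible point.*

(a) *For every $J$, the set $\mathcal D_r$ is $(N_r,j)$-thin.*

(b) *If $J$ is $U_+$-convex and $j\ge1$, then $\mathcal D_r$ is $(N_r,j-1)$-thin.*

*Proof.* Let $a\in\mathcal D_r$. By Lemma 2.1, there are $c_0=(s_0,y_0,u_0)\in\operatorname{epi}J$ with $u_0=a(s_0)$, vectors $s^*,y^*$, affinely independent $u_0^*,\dots,u_r^*$, and $M\ge0$ such that
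$$\langle s-s_0,s^*\rangle+\langle y-y_0,y^*\rangle+\langle u-a(s),u_i^*\rangle+M|c-c_0|^2\ge0\tag{4.2}$$
for all $c=(s,y,u)\in\operatorname{epi}J$.

(a) We may take $M>0$. Put
$$S=\{(s,(y,|c|^2),u)\mid c=(s,y,u)\in\operatorname{epi}J\}.$$
Use the identities
$$|c-c_0|^2=|c|^2-|c_0|^2-2\langle c_0,c-c_0\rangle,\qquad u-u_0=u-a(s)+A(s-s_0).$$
They turn (4.2) into (4.1) for $S$, with the vectors
$$s^*-2M(s_0+A^Tu_0),\qquad(y^*-2My_0,M)\ne0,\qquad u_i^*-2Mu_0 .$$
Thus $a\in E_r(S)$, and Theorem 4.1 applies with $k=j+1$.

(b) By convexity we may take $M=0$. If $y^*\ne0$, then $a\in E_r(\operatorname{epi}J)$, which is $(N_r,j-1)$-thin. If $y^*=0$, consider
$$S_0=\{(s,0,u)\mid(s,y,u)\in\operatorname{epi}J\text{ for some }y\}\subset R^l\times R\times R^n .$$
With the weight $1$ on the middle coordinate, we get $a\in E_r(S_0)$. This set is $(N_r,0)$-thin. ∎

COROLLARY 4.1. *In the setting of Theorem 4.2, suppose that $j\le2$, or that $j\le3$ and $J$ is $U_+$-convex. Then $(Q_4)$ holds for almost every $a\in\mathrm{Aff}(l,n)$.*

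*Proof.* Take $r=1$ in Theorem 4.2. ∎

For single-valued maps, this gives nondegeneracy in its usual form. Let $N_D$ and $N_K$ denote the outer normal cones of convex analysis.

COROLLARY 4.2. *Let $j\le2$, let $D\subset R^{l+j}$ and $K\subset R^n$ be nonempty convex sets, and let $H:R^{l+j}\to R^n$ have a locally Lipschitz derivative. For almost every $a\in\mathrm{Aff}(l,n)$, at every $x\in D$ with $w=H(x)-a(\pi x)\in K$,*
$$u^*\in\operatorname{span}N_K(w),\quad(H'(x)-A\pi)^Tu^*\in\operatorname{span}N_D(x)\quad\Longrightarrow\quad u^*=0.$$

*Proof.* Take $J(x)=H(x)-K$ and $U_+=\{0\}$, and put $c=(x,a(\pi x))$. For $x^*\in N_D(x)$ and $u^*\in N_K(w)$, the vector $(-x^*-H'(x)^Tu^*,u^*)$ belongs to $N(c)$. Indeed, the defining inequality follows from Taylor's formula when $|c'-c|\le1$, and holds for large $M$ when $|c'-c|\ge1$. Passing to linear spans, we see that every $u^*$ satisfying the left side lies in $\Delta(a,x)$. Apply Corollary 4.1. ∎

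## 5. OPTIMALITY CONDITIONS

We return to $(\mathrm P_{a,B})$ with an arbitrary space $X$ and a linear map $\pi:X\to R^l$. The exceptional set below is chosen once for all $B$, all feasible pairs, and all weights.

THEOREM 5.1 (Multipliers). *Let $\mathcal E_r$ be the set of $a\in\mathrm{Aff}(l,n)$ such that*
$$\dim\Lambda(a,B,x_0,y_0,y^*)\ge r$$
*for some $B$, some feasible pair $(x_0,y_0)$, and some weight $y^*$. For arbitrary $F$ and $J$, the set $\mathcal E_r$ is $(N_r,k-1)$-thin.*

*Proof.* Put
$$S=\{(\pi x,y,u)\mid x\in D,\ y\in F(x),\ u\in J(x)+U_+\}.$$
Feasibility gives $(\pi x_0,y_0,a(\pi x_0))\in S$. Since multipliers belong to $U_+^*$, (2.2) implies (4.1) with $s^*=B^Ty^*$. Hence $\mathcal E_r\subset E_r(S)$. ∎

COROLLARY 5.1. *For almost every $a\in\mathrm{Aff}(l,n)$, the following assertions hold simultaneously for all linear maps $B:R^l\to R^k$.*

(a) *Every nonempty K-T multiplier set has dimension at most $\max\{0,\lfloor k/2\rfloor-1\}$.*

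(b) *If $F$ is $Y_+$-convex, $J$ is $U_+$-convex, and $\operatorname{int}Y_+\ne\emptyset$, then every weak minimizer has a weight with a nonempty multiplier set.*

*Proof.* (a) Put $r=\max\{1,\lfloor k/2\rfloor\}$. If $r>n$, there is nothing to prove. Otherwise $\mathcal E_r$ is null, because $k-1\le2r$.

(b) Suppose that the constraint is feasible and $u^*$ violates $(Q_3)$. Then the ray generated by $u^*$ consists of multipliers for the zero scalar objective. By Theorem 5.1 with $k=r=1$, such $a$ form a null set. We may therefore assume $(Q_3)$.

Let $(x_0,y_0)$ be a weak minimizer. The convex set
$$\{(y-y_0+B\pi(x-x_0),\,u-a(\pi x))\mid x\in D,\ y\in F(x),\ u\in J(x)\}+Y_+\times U_+$$
does not meet $(-\operatorname{int}Y_+)\times\{0\}$. Separation in $R^{k+n}$ gives a nonzero $(y^*,u^*)$ that is nonnegative on it. This vector lies in $Y_+^*\times U_+^*$ and satisfies (2.2). By $(Q_3)$, $y^*\ne0$. ∎

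## 6. FACES PARALLEL TO A SUBSPACE

Let $K\subset R^d$ be compact and convex, and let $L$ be a linear subspace of codimension $m$ with $\dim L=r+l+1$. The Grassmannian $G(L,r)$ of $r$-dimensional subspaces of $L$ has dimension $rl+r$.

Let $\mathcal V_r$ be the set of $V\in G(L,r)$ for which $K$ contains an $r$-dimensional ball parallel to $V$ that lies in a supporting hyperplane whose normal is not orthogonal to $L$. The last restriction is necessary, since $K$ may have a facet parallel to $L$.

THEOREM 6.1. *The set $\mathcal V_r$ is $(rl,m)$-thin. In particular, it has measure zero in $G(L,r)$ if $m\le2r$.*

*Proof.* Fix orthonormal bases of $L$ and $L^\perp$, and let $V\in\mathcal V_r$. The outer normal of the supporting hyperplane has a nonzero coordinate in $L$. Deleting this coordinate is injective on $V$, since the normal is orthogonal to $V$.

After a signed permutation of the basis of $L$, we can therefore write points as
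$$(q,p,t,v)\in R^r\times R^l\times R\times R^m,$$
so that $L=\{v=0\}$, the space $V$ projects isomorphically onto the $q$-space, and the outer normal is $(u,x,-1,y)$.

The ball contains points $(q_i,p_i,t_i,v)$, $i=0,\dots,r$, with the same $v$, where $q_i=q_0+\rho e_i$ for $i\ge1$ and $q_0$, $\rho>0$ are rational. Put
$$g_i(x',y')=\max\{\langle p,x'\rangle+\langle v',y'\rangle-t\mid(q_i,p,t,v')\in K\}.$$
This is one of countably many families of type $(0,l,m)$. At $(x,y)$ the maximum is attained at $(q_i,p_i,t_i,v)$, so $(p_i,v)\in\partial g_i(x,y)$. The corresponding contact map is
$$a_i(x')=\langle p_i-p_0,x'\rangle-(t_i-t_0).$$
The space $V$ is spanned by the vectors $(\rho e_i,p_i-p_0,t_i-t_0,0)$, and is thus a smooth function of $a$. Apply Theorem 3.1. ∎

For $m=0$ this is the estimate of [7]. For $r=m=1$, the last assertion is the theorem of Larman and Rogers [9]. The critical case $r=1$, $m=2$ reads as follows.

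COROLLARY 6.1. *Let $K\subset R^d$, $d\ge4$, be a convex body, and let $L$ have codimension two. Consider the segments of $K$ that are parallel to $L$ and lie in a supporting hyperplane not parallel to $L$. Their directions form a set of $\mathcal H^{d-3}$ measure zero in the unit sphere of $L$.*

## 7. SHARPNESS

The examples use a Cantor set construction of the kind known from counterexamples to Sard's theorem [16; 17, 3.4.4].

LEMMA 7.1. *For $m\ge0$ there are a compact set $Z\subset[-2,-1]^m$ and a map $\chi:Z\to R^r$ such that*
$$|\chi(z)-\chi(z')|\le|z-z'|^2,\qquad\forall z,z'\in Z.\tag{7.1}$$
*If $m\le2r$, the Hausdorff dimension of $\chi(Z)$ can be made arbitrarily close to $m/2$. If $m>2r$, the set $\chi(Z)$ can be a cube.*

*Proof.* For $m=0$ take one point. Let $m\ge1$, $0<\lambda<2^{-r}$, and $\lambda^2\le2^{-m}$.

Divide $[-2,-1]^m$ into $2^{mr}$ cubes of side $2^{-r}$, keep a concentric cube of side $\lambda$ in each, and iterate. Let $Z$ be the limit set. Likewise, divide $[0,1]^r$ into $2^{mr}$ cubes of side $2^{-m}$, keep concentric cubes of side $\lambda^2$, and iterate. Let $\chi$ send each point of $Z$ to the point with the same sequence of cube indices.

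If two sequences first differ at place $i+1$, then
$$|z-z'|\ge(2^{-r}-\lambda)\lambda^i,\qquad|\chi(z)-\chi(z')|\le\sqrt r\,\lambda^{2i}.$$
A small positive multiple of $\chi$ therefore satisfies (7.1).

If $m>2r$, take $\lambda=2^{-m/2}$, so that the image is a cube. If $m\le2r$, the image is a self-similar set with disjoint pieces, of dimension $mr\log2/(2\log(1/\lambda))$. This tends to $m/2$ as $\lambda\uparrow2^{-r}$. ∎

THEOREM 7.1. *Fix $l\ge0$, $n\ge r\ge1$, and $m\ge0$. Consider Theorem 4.2(a) with $j=m$, Theorem 4.2(b) with $j=m+1$, Theorem 5.1 with $k=m+1$, or Theorem 6.1.*

(a) *If $m\le2r$, there are data whose exceptional sets have Hausdorff dimension arbitrarily close to the exponent in that theorem.*

(b) *If $m>2r$, there are data whose exceptional set has interior points.*

*For Theorems 4.2(b) and 5.1, the data can be cone-convex and satisfy $(Q_3)$ for every $a$.*

*Proof.* Take $Z$ and $\chi$ from Lemma 7.1. Let $U_+=\{0\}$, and write $u=(u',u'')\in R^r\times R^{n-r}$. In the first three examples we show that $a(s)=As+b$ is exceptional whenever $b'=\chi(z)$ for some $z\in Z$. The exceptional set then contains a copy of $\chi(Z)\times R^{N_r}$, which gives both (a) and (b).

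*Theorem 4.2(a).* Let $D=R^l_+\times Z$ and $J(s,y)=\{\chi(y)\}\times R^{n-r}$. By (7.1), $N(0,z,b)$ contains $R^l_+\times\{0\}\times(R^r\times\{0\})$. Hence the defect at $(0,z)$ is at least $r$.

For the next two examples, define the finite convex function
$$f(y,u')=\max_{z\in Z}\{2\langle z,y\rangle-|z|^2+|u'-\chi(z)|\}.$$
By (7.1), $f(z,\chi(z))=|z|^2$. For $z\in Z$ and $q\in R^r$ with $|q|\le1$,
$$f(y,u')-|z|^2-2\langle z,y-z\rangle+\langle u'-\chi(z),q\rangle\ge0,\qquad\forall y,u'.\tag{7.2}$$

*Theorem 4.2(b).* Let $J$ have the convex graph
$$\{(s,(y,t),u)\mid s\in R^l_+,\ t\ge f(y,u')\}.$$
By (7.2), $N(0,(z,|z|^2),b)$ contains all vectors $(s^*,(-2z,1),(q,0))$ with $s^*\ge0$ and $|q|\le1$. The defect is again at least $r$. Every $u\in R^n$ occurs in the graph with $s=0$, so $(Q_3)$ holds for every $a$.

*Theorem 5.1.* Let $D=R^l_+\times R^m\times R^n$, $Y_+=R^{m+1}_+$, and
$$\pi(s,y,u)=s,\qquad F(s,y,u)=\{(y,f(y,u'))\},\qquad J(s,y,u)=\{u\}.$$
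These data are cone-convex and satisfy $(Q_3)$ for every $a$. Take $x_0=(0,z,b)$, the positive weight $y^*=(-2z,1)$, and $Bs=(0,\|A\|\sum_is_i)$. For $s\ge0$ and $|q|\le1$, we have $\langle Bs,y^*\rangle\ge\langle As,(q,0)\rangle$. By (7.2), $\Lambda$ therefore contains every $(q,0)$ with $|q|\le1$.

*Theorem 6.1.* In the coordinates of its proof, let $K$ be the convex hull of the points
$$(q,\,p,\,|v|^2+\langle q,\chi(v)\rangle,\,v),\qquad|q|\le1,\ |p|\le1,\ v\in Z.$$
For $z\in Z$, (7.1) gives $t\ge2\langle z,v\rangle-|z|^2+\langle q,\chi(z)\rangle$ on $K$. Equality holds at all the listed points with $v=z$. Hence, for every linear map $T:R^r\to R^l$, the subspace
$$\{(q,Tq,\langle q,\chi(z)\rangle,0)\mid q\in R^r\}$$
belongs to $\mathcal V_r$. In a standard chart of $G(L,r)$, these subspaces form $R^{rl}\times\chi(Z)$. ∎

COROLLARY 7.1. *For every $l\ge0$ and $n\ge1$, neither bound on $j$ in Corollary 4.1 can be raised. The bound in Corollary 5.1(a) is attained on an open set of perturbations, for suitable cone-convex data, whenever $1\le\lfloor k/2\rfloor-1\le n$. The set $\mathcal V_r$ is null for every compact convex $K$ if and only if $\operatorname{codim}L\le2r$.*

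## REFERENCES

1. J. Jahn and R. Rauh, Contingent epiderivatives and set-valued optimization, *Math. Methods Oper. Res.* **46** (1997), 193–211.
2. Y. W. Huang, Generalized constraint qualifications and optimality conditions for set-valued optimization problems, *J. Math. Anal. Appl.* **265** (2002), 309–321.
3. S. M. Robinson, Constraint nondegeneracy in variational analysis, *Math. Oper. Res.* **28** (2003), 201–232.
4. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4** (1979), 425–430.
5. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016), 513–534.
6. G. Pataki and L. Tunçel, On the generic properties of convex optimization problems in conic form, *Math. Program.* **89** (2001), 449–457.
7. G. Ewald, D. G. Larman, and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17** (1970), 1–20.
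8. V. A. Zalgaller, $k$-dimensional directions singular for a convex body $F$ in $R^n$, *Zap. Nauchn. Sem. LOMI* **27** (1972), 67–72.
9. D. G. Larman and C. A. Rogers, Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, *Proc. London Math. Soc.* (3) **23** (1971), 683–698.
10. D. Pavlica and L. Zajíček, On the directions of segments and $r$-dimensional balls on a convex surface, *J. Convex Anal.* **14** (2007), 149–167.
11. D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $R^2$, *Indiana Univ. Math. J.* **55** (2006), 1195–1207.
12. J. H. G. Fu, D. Pokorný, and J. Rataj, Kinematic formulas for sets defined by differences of convex functions, *Adv. Math.* **311** (2017), 796–832.
13. R. Schneider, "Convex Bodies: The Brunn–Minkowski Theory," 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
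14. J.-B. Hiriart-Urruty, How to regularize a difference of convex functions, *J. Math. Anal. Appl.* **162** (1991), 196–209.
15. L. Hörmander, "The Analysis of Linear Partial Differential Operators I," Springer, Berlin, 1983.
16. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
17. H. Federer, "Geometric Measure Theory," Springer, New York, 1969.
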